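# Recovering Private Data from Wasserstein Barycenters of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative Bayesian optimization (BO), agents may share discretized Gaussian process (GP) posteriors in place of their data, and a server merges them into a Wasserstein barycenter. We determine when this hides the data. Let $N$ agents each hold $t$ private points in $\mathbb R^d$, and use the radial basis function kernel on any affinely spanning grid of $D\ge(d+2)^2N$ points. If $Ntd<D(D+1)/2$, then for almost every design the exact covariance matrix of the barycenter determines all private points and their grouping into agents. If the inequality is reversed, it determines none of them. The barycenter also determines the observed values exactly when $Nt\le D$. The proof combines the Ax–Schanuel theorem with a submodularity argument. For uniform grids, we give an explicit procedure that recovers up to about $D/3$ points from the commutator of the barycenter with the prior.

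## I. Introduction

Laboratories, factories and fleets of devices often tune the same expensive black-box function while keeping their experiments confidential. The settings that an agent has tried can be as sensitive as the outcomes. Collaborative BO therefore exchanges surrogate models instead of data.

In the framework of Zhan, Zhang, Righter, Zheng and Anderson [1], each agent first samples private warm-up points. It then sends its GP posterior, restricted to a grid, to a server that forms the Wasserstein barycenter. The authors argue that the grid and the secret warm-up prevent exact recovery of the data. One could go further and release only the barycenter, which mixes the local models through a nonlinear matrix equation. This leads to our question: *How much data must enter the barycenter before it stops determining that data?*

**Contribution.** We answer this question for the radial basis function (RBF) kernel, with any length scale and any positive noise variance.

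- We prove a sharp threshold for global identifiability. It is quadratic in the grid size and does not depend on where the grid points are placed. On the $20\times20$ grid of [1], the barycenter determines up to $40{,}099$ private locations.
- We show that the commutator of the prior and barycenter covariances has low rank, and derive a linear-algebra recovery procedure. It covers the experimental sizes in [1].
- We show that recovery becomes severely ill-conditioned as the dataset grows. The threshold concerns exact values and is not a claim about double precision.

### A. Related Literature

Rane et al. [2] point out that the defense in [1] lacks a formal analysis, and empirically attack a different protocol that shares gradients. Attacks on GP predictions appear in [3], and differential privacy for GPs is studied in [4], [5]. The closest reconstruction theorem is that of Barzilai et al. [6], who recover $t$ training points of a kernel predictor from on the order of $td$ random query points. Sontag [7] gives a general result of this type for analytic models. Those arguments use one generic query per equation. Here the grid is fixed, its size can be of order $\sqrt{Ntd}$, and only an aggregate of the models is seen.

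Identifiability up to the parameter count is known for some additive algebraic models, such as symmetric tensor decompositions [8]. A GP posterior is neither additive nor algebraic in the design. We use Ax's theorem [9] instead. Our submodular function is a predimension of the kind used by Zilber [10], following Hrushovski, and its link to Jacobian rank follows the ideas of Kirby [11]. Ax's theorem was recently applied to modes of Gaussian mixtures [12]. The last two steps of our procedure are the ESPRIT method [13].

## II. Problem Statement & Main Result

After rescaling, the RBF kernel is $K(x,x')=e^{-\|x-x'\|^2/2}$. Let $s>0$ be the noise variance. Let $G\subset\mathbb R^d$ be a set of $D$ points, translated so that $0\in G$, and let $K_0=K_{GG}\succ0$ be the prior covariance on $G$.

We index the private points by $\mathcal I=\{1,\dots,N\}\times\{1,\dots,t\}$ and write $i\sim j$ when two indices belong to the same agent. Put
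$$p=Ntd,\qquad P=D(D+1)/2 .$$
The *design* is $X=(x_i)_{i\in\mathcal I}\in\mathbb R^p$, and the observations are $y\in\mathbb R^{\mathcal I}$. Agent $n$ holds $(X_n,\mathbf y_n)$ and computes
$$\mu_n=K_{GX_n}(K_{X_nX_n}+sI)^{-1}\mathbf y_n,\qquad K_n=K_0-M_n,$$
where $M_n=K_{GX_n}(K_{X_nX_n}+sI)^{-1}K_{X_nG}$. Cancelling the factors $e^{-\|x_i\|^2/2}$ gives
$$M_n=V_nC_n^{-1}V_n^\top,\qquad V_{gi}=e^{g\cdot x_i-\|g\|^2/2},\qquad C_{ij}=(1+s\delta_{ij})e^{x_i\cdot x_j}\quad(i\sim j).\tag{1}$$
We write $V=[V_1,\dots,V_N]$ and $C=\operatorname{diag}(C_1,\dots,C_N)$, and denote the $i$-th column of $V$ by $v(x_i)$. The matrices $K_n$ are positive definite.

**Proposition 1** ([14]). *For $K_1,\dots,K_N\succ0$, the equation $\sum_n(S^{1/2}K_nS^{1/2})^{1/2}=NS$ has a unique positive definite solution $K^c=\Omega(K_1,\dots,K_N)$. The Wasserstein barycenter of the laws $\mathcal N(\mu_n,K_n)$ is $\mathcal N(\mu^c,K^c)$, where $\mu^c=\frac1N\sum_n\mu_n$.*

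Equivalently, there are positive definite matrices $T_n$ with
$$T_nK^cT_n=K_n,\qquad \textstyle\sum_nT_n=NI.\tag{2}$$
We write $K^c=F(X)$. The map $F$ is invariant under the group $\mathfrak S$ that reorders each agent's points and relabels the agents.

**Assumption 1.**
1. The kernel, $s$, $G$, $N$ and $t$ are public and fixed in advance.
2. $G$ is not contained in a hyperplane, and $D\ge(d+2)^2N$.

**Theorem 2.** *Under Assumption 1, the following hold for Lebesgue-almost every $X$ and every $y$.*

*(a) The Jacobian of $F$ at $X$ has rank $\min(p,P)$.*

*(b) If $p<P$, every $X'\in\mathbb R^p$ with $F(X')=F(X)$ lies in $\mathfrak SX$.*

*(c) If $p>P$, there is a smooth curve of datasets through $(X,y)$ along which $(\mu^c,K^c)$ is constant and every $x_i$ has nonzero velocity.*

*(d) Given $X$, the mean $\mu^c$ determines $y$ if $Nt\le D$. It determines no entry of $y$ if $Nt>D$.*

The proof is in Section VI. Since $Nt\le D$ implies $p<P$, the whole dataset is exposed in that range. At $p=P$, part (a) gives local uniqueness, and we leave global uniqueness open. Part (c) only rules out exact recovery and gives no differential privacy guarantee.

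The server in [1] sees each local model, so the case $N=1$ applies to each agent separately. Later queries lie on the grid. Each new message is then a function of the previous message, the query and the new observation, so the threshold $td=P$ also governs the complete transcript. Each new observation can be read from the change in the mean at the query point.

## III. Implementation

The proof of Theorem 2 is not constructive. For smaller datasets, the following identity lets us undo the averaging directly.

**Proposition 3.** *We have*
$$K_0K^c-K^cK_0=\frac1N\sum_{n=1}^N\left(M_nK^cT_n-T_nK^cM_n\right).\tag{3}$$
*In particular, this commutator has rank at most $2Nt$.*

*Proof.* By (2), $K_nK^cT_n=T_nK^cT_nK^cT_n=T_nK^cK_n$. Substitute $K_n=K_0-M_n$ and average over $n$. ∎

Let $G=\{0,h,\dots,(m-1)h\}^d$ and $\Lambda=\operatorname{diag}(e^{-\|g\|^2/2})$. Define $(S_k^-w)_g=w_g$ and $(S_k^+w)_g=w_{g+he_k}$, for those $g\in G$ with $g+he_k\in G$.

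> **Algorithm 1: Recovery from the central model.**
> 1. Compute the column space $W$ of $\Lambda^{-1}(K_0K^c-K^cK_0)$.
> 2. Compute a basis matrix $Z$ of $\{w\in W: S_1^+w\in S_1^-W\}$.
> 3. Form $R_k=(S_k^-Z)^\dagger S_k^+Z$ for $k=1,\dots,d$.
> 4. Diagonalize $R_1$. For each eigenvector, output $h^{-1}(\log r_1,\dots,\log r_d)$, where $r_k$ is its eigenvalue under $R_k$.

**Theorem 4.** *If $Nt\le\lfloor (m-1)/3\rfloor\, m^{d-1}$, then for almost every $X$, Algorithm 1 outputs exactly the $Nt$ private points.*

The cost is $O(dD^3)$ operations and one eigendecomposition. Under Assumption 1, the grouping is the unique partition of the output that reproduces $K^c$. It can be found by a finite search, which we do not claim is efficient. The observations then solve a linear system.

By Theorem 2(a)–(b), on a compact feasible set an error $\varepsilon$ in $K^c$ moves the best-fitting design by $O(\varepsilon)$, with a constant depending on $X$. This constant must grow quickly.

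**Proposition 5.** *Let $N=1$ and $\|x_i\|\le R$ for all $i$. There are $c,t_0>0$, depending only on $d$ and $R$, such that for $t\ge t_0$ some unit vector $\xi\in\mathbb R^p$ satisfies*
$$\max_{g,g'}|dF_X(\xi)_{gg'}|\le s^{-1}\exp(-c\,t^{1/d}\log t).$$

*Proof.* Let $\varphi$ be a feature map of $K$ and let $S=\sum_i\varphi(x_i)\otimes\varphi(x_i)$. Then $F_{gg'}=s\langle\varphi(g),(sI+S)^{-1}\varphi(g')\rangle$, so the left side is at most $\|dS(\xi)\|/s$. Put $\psi_\nu(x)=x^\nu e^{-\|x\|^2}$. Expanding $K(x,x')^2$ gives
$$\|dS(\xi)\|_{\rm HS}^2=\sum_{\nu\in\mathbb N^d}\frac{2^{|\nu|}}{\nu!}\Big(\sum_i\xi_i\cdot\nabla\psi_\nu(x_i)\Big)^2 .$$
For $r=\lceil t^{1/d}\rceil-2$, fewer than $t$ terms have $|\nu|\le r$, so some unit $\xi$ annihilates all of them. The remaining terms sum to at most $t\sum_{k>r}c_1^k/k!$, where $c_1=c_1(d,R)$. Stirling's formula gives the claim. ∎

## IV. Examples

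The table evaluates our bounds on the planar grids of [1]. Each entry is the largest total $Nt$ covered, for $N$ allowed by Assumption 1. The main experiments of [1] have $Nt=20$.

| Grid | Algorithm 1 applies | All data determined | All locations determined |
|---|---|---|---|
| $10\times10$ | 30 | 100 | 2,524 |
| $20\times20$ | 120 | 400 | 40,099 |
| $30\times30$ | 270 | 900 | 202,724 |

Counting matrix entries gives the wrong answer in closely related models.

- An inducing-point approximation uses the design only through $K_{GX}K_{XG}$. Up to known factors, the $(g,g')$ entry depends only on $g+g'$. On the $20\times20$ grid this leaves $39^2$ numbers, which cannot determine more than $760$ generic points.
- For the kernel $e^{-|x-x'|}$ on the line, the posterior is Markov. Hence $K_n^{-1}$ is tridiagonal and carries only $2D-1$ numbers.
- Some lower bound on $D$ is needed even for the RBF kernel. If $(N,t,d,D)=(1,4,5,6)$, then $p=20<21=P$. However, $M_1$ lies in the $18$-dimensional set of symmetric matrices of rank at most $4$.

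## V. Conclusion

With the RBF kernel, discretization and barycentric averaging preserve all private locations until their coordinates are as numerous as the free entries of the covariance matrix. For moderate datasets, a commutator reveals the locations explicitly. Below the threshold, protection must therefore come from another source, such as rounding, added noise or a coarser summary. The precision that suffices for recovery, and the threshold for Matérn kernels in dimension $d\ge2$, remain open.

## VI. Proof of Theoretical Results

The plan is as follows. By Ax's theorem, any failure of identifiability is witnessed by a rational subspace of the exponents in (1). Submodularity lets us take this subspace to be $\mathfrak S$-invariant, and we exclude invariant witnesses by linear algebra.

We write $\operatorname{td}$ for transcendence degree, over $\mathbb R$ unless indicated. We often use that an analytic matrix function on a connected open set attains its maximal rank almost everywhere. We also use that the vectors $v(z)$, $z\in\mathbb R^d$, span $\mathbb R^D$, because distinct exponentials are linearly independent.

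**Proposition 6** (Theorem 3 of [9]). *Let $\Delta$ be a set of coordinate derivatives in a connected analytic chart. Let $\mathcal C$ be the field of quotients of analytic functions that are annihilated by $\Delta$. If analytic functions $q_1,\dots,q_k$ are $\mathbb Q$-linearly independent modulo $\mathcal C$, then*
$$\operatorname{td}_{\mathcal C}\,\mathcal C(q_1,\dots,q_k,e^{q_1},\dots,e^{q_k})\ \ge\ k+\operatorname{rank}(\partial q_j)_{\partial\in\Delta,\,j\le k}.$$

We first record standard properties of the barycenter.

**Lemma 7.** *The map $\Omega$ is analytic, semialgebraic, and injective in each argument. At $(K_0,\dots,K_0)$, each partial derivative is $1/N$ times the identity.*

*Proof.* Semialgebraicity follows from (2). Let $T(S)\succ0$ solve $TST=K_n$. Differentiating in a direction $\dot S\ne0$ gives $\dot S=-T^{-1}\dot TS-S\dot TT^{-1}$. Hence $\dot T\neq0$ and $\operatorname{tr}(\dot T\dot S)=-2\operatorname{tr}(\dot TT^{-1}\dot TS)<0$. The map $S\mapsto\sum_nT_n$ therefore has invertible derivative, and the implicit function theorem gives analyticity.

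By (2), $K^c$ and $K_2,\dots,K_N$ determine $T_1$, and hence $K_1$. The last claim follows from symmetry and $\Omega(S,\dots,S)=S$. ∎

### A. Freeing the Exponents

Let $L$ be the $\mathbb Q$-span of the polynomials $g\cdot x_i$ ($g\in G$) and $x_i\cdot x_j$ ($i\sim j$), and let $\ell=\dim_{\mathbb Q}L$. The real span of $L$ contains every coordinate of $X$. We identify $\lambda\in L^*=\operatorname{Hom}_{\mathbb Q}(L,\mathbb R)$ with the pair $(\alpha,\Theta)$ given by
$$\alpha_i(g)=\lambda(g\cdot x_i),\qquad \Theta_{ij}=\lambda(x_i\cdot x_j).$$
Each $\alpha_i$ is a $\mathbb Q$-linear function on $\operatorname{span}_{\mathbb Q}G$, and $\Theta$ is symmetric and block diagonal.

Replacing $g\cdot x_i$ and $x_i\cdot x_j$ in (1) by these numbers defines $V(\lambda)$, $C(\lambda)$ and $K_n(\lambda)$. Let $\mathcal O\subset L^*$ be the open set where $C_n\succ V_n^\top K_0^{-1}V_n$ for all $n$. Increasing the diagonal of $\Theta$ preserves $\mathcal O$ and moves any compact segment into it, so $\mathcal O$ is connected. On $\mathcal O$ define
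$$\Psi(\lambda)=\Omega(K_1(\lambda),\dots,K_N(\lambda)).$$
Evaluation at $X$ is a point $\mathrm{ev}_X\in\mathcal O$, and $F(X)=\Psi(\mathrm{ev}_X)$.

For a $\mathbb Q$-subspace $A\subseteq L$, let $E_A$ be the field generated over $\mathbb R$ by the entries of $F$ and all $q,e^q$ with $q\in A$. Define
$$\delta(A)=\operatorname{td}E_A-\dim_{\mathbb Q}A .$$
Let $\operatorname{rk}A$ be the maximal Jacobian rank of the polynomials in $A$, and let $A^\perp\subseteq L^*$ be the annihilator of $A$. For a real subspace $H\subseteq L^*$, put $\rho(H)=\max_{\lambda\in\mathcal O}\operatorname{rank}(d\Psi_\lambda|_H)$.

Fix a basis $q_1,\dots,q_\ell$ of $L$ and set $w_k=e^{\lambda(q_k)}$. Let $\mathcal R$ be the ring of analytic functions on $\mathbb R^p\times\mathcal O$ that are algebraic over $\mathbb R(X,w)$. It contains all $q(X)$ and $e^{\lambda(q)}$ for $q\in L$. By Lemma 7, it also contains the entries of $\Psi$ and of the corresponding matrices $T_n$.

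**Lemma 8.** *The substitution $\lambda=\mathrm{ev}_X$ is injective on $\mathcal R$, and*
$$\delta(A)=\operatorname{rk}A+\rho(A^\perp).\tag{4}$$
*In particular, $\delta(L)=p$ and $\operatorname{td}E_L=p+\ell$.*

*Proof.* By Proposition 6, the coordinates of $X$ and the functions $e^{q_k(X)}$ are algebraically independent. So the substitution is injective on $\mathbb R[X,w]$. A nonzero element of the domain $\mathcal R$ satisfies an equation over $\mathbb R[X,w]$ with nonzero constant term. It divides that term, so its image is nonzero.

Consequently, $\operatorname{td}E_A$ may be computed with $X$ and $\lambda$ as independent variables. By the Jacobian criterion for algebraic functions, it equals the maximal Jacobian rank of $q(X)$, $e^{\lambda(q)}$ ($q\in A$) and $\Psi(\lambda)$. This rank is $\operatorname{rk}A+\dim A+\rho(A^\perp)$. ∎

For $J\subseteq\mathcal I$, let $H|_J$ be the projection of $H$ that keeps the $\alpha_i$ and $\Theta_{ij}$ with $i,j\in J$. We write $\odot$ for the entrywise product.

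**Lemma 9.** *(i) Let $V=(v(z_i))_{i\in J}$ for arbitrary points $z_i$. Let $C\succ0$ be indexed by $J$, with $C_{ij}>0$ for $i\sim j$ and $C_{ij}=0$ otherwise. Put $B=VC^{-1}$. Then $\rho(H)$ is at least the rank on $H|_J$ of*
$$(\alpha,\Theta)\mapsto \dot VB^\top+B\dot V^\top-B(\Theta\odot C)B^\top,\qquad \dot V_{gi}=\alpha_i(g)V_{gi}.\tag{5}$$

*(ii) Suppose that all $\alpha_i$ occurring in $H|_J$ lie in one real vector space $\mathcal A$, and that $|J|+\dim\mathcal A\le D$. Then $\rho(H)\ge\dim H|_J$.*

*Proof.* (i) Suppose first that $J=\mathcal I$. Choose $\lambda$ realizing $V$ and $C$, and add $r$ to every $\Theta_{ij}$ with $i\sim j$. This multiplies $C$ by $e^r$, and the resulting point lies in $\mathcal O$ for large $r$. By Lemma 7, $-Ne^r\,d\Psi$ converges as $r\to\infty$ to the differential of $VC^{-1}V^\top$, which is (5). Rank cannot increase in a limit.

For general $J$, extend $V$ and $C$ to $\mathcal I$, giving the new diagonal entries of $C$ the value $r\to\infty$ and keeping the other entries fixed. The new rows and columns of $C^{-1}$ are $O(1/r)$, so the map (5) for $\mathcal I$ converges to the map for $J$.

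(ii) Since $0\in G$, the map $(c,\beta)\mapsto((c+\beta(g))v(z)_g)_{g\in G}$ is injective on $\mathbb R\times\mathcal A$. Fix $i\in J$. By the bound on $|J|$, we can choose the vectors $v(z_j)$, $j\ne i$, one at a time so that they are independent modulo the image of this map at $z=z_i$. By analyticity, almost every choice of the points works for all $i$ at once.

For such a choice, $V$ and $B$ have full column rank. If (5) vanishes, reducing modulo the column space of $V$ shows that every column of $\dot V$ lies in that space. This forces $\alpha_i=0$ for all $i\in J$. Then $\Theta\odot C=0$, so $\Theta=0$. ∎

### B. Excluding Proper Subspaces

**Lemma 10.** *Under Assumption 1, $\delta(A)\ge\min(P,p+1)$ for every proper subspace $A\subset L$.*

*Proof.* The field $E_{A+A'}$ is generated by $E_A$ and $E_{A'}$, both of which contain $E_{A\cap A'}$. Hence
$$\delta(A+A')+\delta(A\cap A')\le\delta(A)+\delta(A').$$
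The minimizers of $\delta$ are thus closed under intersection, and there is a least one. It is $\mathfrak S$-invariant because $\delta$ is. If it equals $L$, every proper subspace has $\delta>\delta(L)=p$. It therefore suffices to prove the bound for proper invariant $A$. We use (4) throughout.

*Case 1: $\operatorname{rk}A=p$.* A nonzero element of $A^\perp$ has a nonzero projection to some $J$ with $|J|\le2$. Lemma 9(ii), applied to its span with $\dim\mathcal A\le2$, gives $\rho(A^\perp)\ge1$. So $\delta(A)\ge p+1$.

From now on, $\operatorname{rk}A<p$.

*Case 2: $Nt\le D-d$.* Let $\mathcal A=\{g\mapsto g\cdot z:z\in\mathbb R^d\}$, and let $H$ consist of the elements of $A^\perp$ with all $\alpha_i\in\mathcal A$. Lemma 9(ii) gives $\rho(A^\perp)\ge\dim H$.

For $\xi\in\mathbb R^p$, the functional $q\mapsto dq_X(\xi)$ has
$$\alpha_i(g)=g\cdot\xi_i,\qquad\Theta_{ij}=\xi_i\cdot x_j+x_i\cdot\xi_j .$$
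For each $X$, the functionals of this form that annihilate $A$ make up a subspace $H_X\subseteq H$ of dimension at least $p-\operatorname{rk}A>0$. Suppose that $\dim H=p-\operatorname{rk}A$. Then all the $H_X$ coincide. A nonzero common element determines a single $\xi\ne0$ for which every $\xi_i\cdot x_i$ is independent of $X$, which is impossible. So $\delta(A)\ge p+1$.

From now on, $Nt>D-d$. Assumption 1 and $(d+2)^2\ge8d$ then give
$$t\ge d^2+3d+5,\qquad p\le tD/8.\tag{6}$$
Call $(x_i-x_k)\cdot(x_j-x_l)$ a *cross term* if $i,j,k,l$ are distinct indices of one agent.

*Case 3: some cross term is not in $A$.* Choose $\lambda\in A^\perp$ that is nonzero on it, and antisymmetrize $\lambda$ under the transpositions $(i\,k)$ and $(j\,l)$. The result has $\alpha=0$, and its $\Theta$ is a nonzero multiple of the symmetrization of $(e_i-e_k)(e_j-e_l)^\top$. By invariance, $A^\perp$ contains the span $H$ of all such elements. If $J$ contains at most $u=t-2$ indices of each agent, then $H|_J$ contains every block-diagonal symmetric $\Theta$ with zero diagonal.

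- Suppose $u\ge2D$. Take $2D$ indices of one agent and $V=[V_0,V_0]$ with $V_0$ invertible. The symmetrized products of columns with different indices span all symmetric matrices. The same holds for the columns of $B$ when $C$ is close to the identity. Lemma 9(i) gives $\rho(H)=P$.
- Suppose $D\le u<2D$. Take $D$ indices of one agent. Lemma 9(ii) and (6) give $\rho(H)\ge\binom D2>(2D+1)D/8\ge p$.
- Suppose $u<D$. Take $u$ indices from each of $N'=\min(N,\lfloor D/u\rfloor)$ agents, so that $\rho(H)\ge N'\binom u2$. If $N'=N$, this exceeds $p$, since $(t-2)(t-3)>2td$ by (6). Otherwise $N'>D/(2u)$, and it exceeds $D(t-3)/4\ge tD/8\ge p$.

*Case 4: $A$ contains all cross terms.* Within one agent, consider $(x_i-x_{d+2})\cdot(x_k-x_{d+1})$ for $k\le d$ and $i>d+2$. Their Jacobian in $(x_i)_{i>d+2}$ is invertible when $x_1,\dots,x_{d+1}$ are affinely independent. Hence
$$\operatorname{rk}A\ge p-Nd(d+2).$$

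The polynomials $g\cdot(x_i-x_j)$ and $\|x_i\|^2-\|x_j\|^2$, for $i\sim j$, have Jacobian rank $p$. Indeed, a vector $\xi$ annihilated by their differentials is constant within each agent and orthogonal to that agent's differences $x_i-x_j$, which generically span $\mathbb R^d$. As $\operatorname{rk}A<p$, one of these polynomials is not in $A$.

Choose $\lambda\in A^\perp$ that is nonzero on it, and antisymmetrize under $(i\,j)$. In the result, $(\alpha_k,\Theta_{kk})$ equals some $(\beta,\theta)\ne0$ at $k=i$, equals $-(\beta,\theta)$ at $k=j$, and vanishes for all other $k$.

Let $J$ contain the first $(d+1)^2<t$ indices of each agent. Using $\mathfrak S$, move $i$ to any element of $J$ and $j$ to the last index of the same agent. This gives $|J|$ elements of $A^\perp$ with independent projections to $J$. Lemma 9(ii) applies with $\mathcal A=\mathbb R\beta$, so
$$\delta(A)\ge p-Nd(d+2)+N(d+1)^2\ge p+1.\qquad∎$$

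### C. Symmetries of the Barycenter

**Lemma 11.** *If $\phi$ is an invertible affine map of $\mathbb R^p$ with $F\circ\phi=F$, then $\phi\in\mathfrak S$.*

*Proof.* The eigenvalues of $K_{X_nX_n}+sI$ lie in $[s,t+s]$, so $\sum_n\operatorname{tr}M_n$ is comparable to $\sum_{g,i}e^{-\|g-x_i\|^2}$. As the matrices $M_n\succeq0$ tend to zero, Lemma 7 gives
$$K_0-F=\tfrac1N\textstyle\sum_nM_n+O\big(\sum_n\|M_n\|^2\big).\tag{7}$$
Thus, if all $x_i\neq0$, then for any $b\in\mathbb R^p$,
$$\lim_{r\to\infty}-r^{-2}\log\operatorname{tr}\big(K_0-F(rX+b)\big)=\min_i\|x_i\|^2 .$$
The linear part $\phi_0$ of $\phi$ therefore preserves $\min_i\|x_i\|^2$.

On the open set where $\|x_i\|$ is strictly smallest, the polynomial $\prod_j(\|\phi_0(X)_j\|^2-\|x_i\|^2)$ vanishes. So one factor, say $j=\pi(i)$, vanishes identically. Then $\pi$ is a permutation of $\mathcal I$, and $\phi(X)_{\pi(i)}=\chi_i(x_i)$ for Euclidean isometries $\chi_i$.

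Fix $x_i=x$ and send all other points to infinity. With $\kappa=K_{Gx}$,
$$F(X)\to\Omega\big(K_0-\kappa\kappa^\top/(1+s),K_0,\dots,K_0\big).$$
By the injectivity in Lemma 7, $x$ and $\chi_i(x)$ are equidistant from each point of $G$. Since $G$ lies in no hyperplane, $\chi_i(x)=x$.

Finally, fix $x_i=x_j=x$ for $i\ne j$ and send the other points to infinity. Then $\sum_nM_n$ tends to $\frac2{2+s}\kappa\kappa^\top$ if $i\sim j$, and to $\frac2{1+s}\kappa\kappa^\top$ otherwise. By (7), the two limiting barycenters differ when $\|x\|$ is large. So $\pi$ preserves $\sim$. ∎

### D. Proof of Theorem 2

*(a)* Let $r$ be the maximal rank of $dF$. Choose an analytic chart in which $F$ depends only on the first $r$ coordinates. Let $\Delta$ consist of the other $p-r$ coordinate derivatives, let $\mathcal C$ be their field of constants, and let $A=L\cap\mathcal C$. Then $E_A\subseteq\mathcal C$.

Apply Proposition 6 to a basis of $L$ modulo $A$. The rank term is $p-r$, because the real span of $L$ contains the coordinates. Thus
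$$(\ell-\dim A)+(p-r)\le\operatorname{td}E_L-\operatorname{td}E_A=p+\ell-\dim A-\delta(A).$$
Hence $r\ge\delta(A)\ge\min(p,P)$, by Lemmas 8 and 10. The reverse inequality is immediate.

*(b)* By (a), we can select $p$ entries of $F$ that form a map $\eta:\mathbb R^p\to\mathbb R^p$ with almost everywhere invertible Jacobian. Its critical values form a null set by Sard's theorem. Their preimage is also null, since $\eta$ is a local diffeomorphism almost everywhere. So for almost every $X$, all $X'$ with $F(X')=F(X)$ are regular points of $\eta$.

Cover the regular points by countably many balls $U_k$ on which $\eta$ is a diffeomorphism. Each such $X'$ equals $\phi(X)$, where $\phi$ is the restriction of some $(\eta|_{U_l})^{-1}\circ\eta$ to a component of $U_k\cap\eta^{-1}(\eta(U_l))$. There are countably many of these analytic diffeomorphisms. For each, the equation $F\circ\phi=F$ holds either on a null set or identically. It remains to show that $\phi\in\mathfrak S$ in the second case.

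Let $L'$ and $E'$ be the pullbacks of $L$ and $E_L$ under $\phi$, and put $A=L\cap(L'+\mathbb R)$. Both $E_L$ and $E'$ have transcendence degree $p+\ell$. Since $F\circ\phi=F$, both contain $E_A$. The space $L+L'$ has dimension $2\ell-\dim A$ modulo constants. Proposition 6, with all $p$ derivatives, gives
$$2\ell-\dim A+p\ \le\ \operatorname{td}(E_LE')\ \le\ 2(p+\ell)-\dim A-\delta(A).$$
So $\delta(A)\le p<P$, and Lemma 10 forces $A=L$. Comparing dimensions gives $L'\subseteq L+\mathbb R$.

Consequently, the coordinates of $\phi$ and the functions $\|\phi(X)_i\|^2$ are all polynomials of degree at most two. The quartic part of $\|\phi(X)_i\|^2$ is the sum of the squared quadratic parts of the coordinates of $\phi(X)_i$, so those parts vanish. Thus $\phi$ is affine. The identity $F\circ\phi=F$ extends to $\mathbb R^p$ by analyticity, and Lemma 11 gives $\phi\in\mathfrak S$.

*(c), (d)* Write $\mu^c=B_Xy$. The matrix $B_X$ has the same rank as $V$, which is $\min(D,Nt)$ almost everywhere. This proves (d) for $Nt\le D$.

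Consider the statements "$y_i$ vanishes on $\ker B_X$" and "$\xi_i$ vanishes on $\ker dF_X$." Each compares the ranks of two analytic matrices, so it holds almost everywhere or fails almost everywhere. The outcome does not depend on $i$, because $\mathfrak S$ is transitive on $\mathcal I$. Each statement therefore fails for all $i$ when the corresponding kernel is nonzero. This completes (d).

If $p>P$, then by (a) the fiber of $F$ is a manifold near $X$, with nonzero tangent space $\ker dF_X$. That space is not a finite union of proper subspaces, so it contains a vector with all $\xi_i\ne0$. Take a curve $X(\tau)$ in the fiber with this initial velocity. As $Nt>D$, the matrices $B_{X(\tau)}$ are surjective for small $\tau$. Setting $y(\tau)=y+B_{X(\tau)}^\dagger(\mu^c-B_{X(\tau)}y)$ keeps the mean fixed. ∎

### E. Proof of Theorem 4

Write $S^\pm=S_1^\pm$. Let $U$ have columns $u(x_i)=\Lambda^{-1}v(x_i)=(e^{g\cdot x_i})_g$. Let $Y$ have columns $\Lambda^{-1}T_nK^cv(x_i)$, where $n$ is the agent holding $x_i$. We claim that
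$$[S^-U,\ S^-Y,\ S^+Y]\tag{8}$$
has full column rank for almost every $X$.

By Lemma 8, it suffices to check this at one point of $\mathcal O$. In the limit used in Lemma 9(i), we have $T_n\to I$ and $K^c\to K_0$. Thus $Y\to QU$, where $Q=\Lambda^{-1}K_0\Lambda$ has entries $e^{g\cdot g'-\|g'\|^2}$. It is therefore enough to find $am^{d-1}$ points, with $a=\lfloor(m-1)/3\rfloor$, for which (8) has full column rank when $Y=QU$. Any $Nt$ of them then work.

Take the points $\{\zeta_1,\dots,\zeta_a\}\times\{0,h,\dots,(m-1)h\}^{d-1}$. Both $U$ and $Q$ are then Kronecker products whose factors on the last $d-1$ axes are invertible. So we may assume $d=1$. In that case,
$$S^+Qu(\zeta)=S^-Qu(\zeta+h).$$
Let $\zeta_j=2jh-r$ and $r\to\infty$. The span of the $u(\zeta_j)$ tends to the span of the first $a$ coordinate vectors, because the top Vandermonde minor dominates. Likewise, the span of all $u(\zeta_j)$ and $u(\zeta_j+h)$ tends to the span of the first $2a$.

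It remains to check that the first $a$ coordinate vectors and the first $2a$ columns of $Q$ are independent after the last row is deleted. This holds because $3a\le m-1$, and rows $a+1,\dots,3a$ of those columns form a column-scaled Vandermonde matrix with distinct nodes. The claim follows.

By (3),
$$\Lambda^{-1}(K_0K^c-K^cK_0)\Lambda^{-1}=\frac1N[U,Y]\begin{pmatrix}0&C^{-1}\\-C^{-1}&0\end{pmatrix}[U,Y]^\top .$$
The matrix $[U,Y]$ has full column rank by the claim, so its column space is $W$. Moreover,
$$S_k^+U=S_k^-U\operatorname{diag}(e^{hx_{i,k}}).$$
For $w=Ub+Yb'$, the claim then shows that $S^+w\in S^-W$ exactly when $b'=0$. Hence $Z=U\Gamma$ for an invertible matrix $\Gamma$.

For almost every $X$, each $S_k^-U$ has full column rank and the first coordinates $x_{i,1}$ are distinct. Therefore $R_k=\Gamma^{-1}\operatorname{diag}(e^{hx_{i,k}})\Gamma$, the matrix $R_1$ has simple spectrum, and Step 4 returns the points $x_i$. ∎
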